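\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Proof of the Moment Recurrence and Observer Equations for
Quasilinear Quantum Systems with Vacuum Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
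This note deals with open quantum systems whose variables multiply by an affine
rule with a real constant term, as the Pauli matrices do. The Hamiltonian and
coupling operators are affine in these variables, and the input fields are in
the vacuum state. We give a short proof of the recurrence of Vladimirov and
Petersen for the time-ordered multi-point moments of such systems. The quantum
stochastic differential equation is applied to a single state vector, where its
noise term is orthogonal to the past. The equation never has to be solved, and
no time-ordered operator exponentials appear. In the same setting, the
Pythagorean theorem gives the Lyapunov equation for the error of a Luenberger
observer. It also shows that the associated Kalman-like filter is mean square
optimal among all affine functionals of the past measurements with continuous
deterministic kernels.
\end{abstract}

\section{Introduction}

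The subject of this note is the statistics of open quantum systems of
finite-level type, such as a spin coupled to a quantised light field. In the
Hudson-Parthasarathy calculus \cite{HP,P}, the variables of such a system obey a
quantum stochastic differential equation (QSDE). If their pairwise products are
affine in the same variables, the QSDE has an affine drift and a linear
dispersion matrix \cite{EMPUJ} and is called quasilinear. For vacuum input
fields, Vladimirov and Petersen \cite[Theorem~4.2]{VP} proved that all mixed
moments at ordered instants of time are generated by a second-order recurrence.
We regard this as the main theorem of \cite{VP}. Its companion
\cite[Theorem~5.1]{VP} is a Lyapunov equation for the error covariance of a
measurement-based Luenberger observer.

We prove both theorems under their original hypotheses, including the explicit
coefficients, and use no result of \cite{VP}. The proof of the recurrence in
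\cite{VP} first solves the QSDE. It moves the noise into the coefficients,
introduces an operator-valued time-ordered exponential, derives a variation of
constants formula for it, factorises its expectation against past operators, and
computes its mean. Here, these five steps are replaced with one inner product.
Applied to the state vector, the noise accumulated after time $s$ is orthogonal
to every vector generated up to time $s$. What remains is an ordinary
differential equation (ODE) in $\mC^n$ and one use of the multiplication rule.
For the observer, the original argument is already fairly short, and the saving
is mainly in prerequisites. Taking a norm replaces the augmented plant-observer
system and the quantum Ito formula for products of the unbounded error operators.
The same calculation proves optimality of the Kalman-like filter of \cite{VP}
among all affine causal estimators with continuous deterministic kernels, rather
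than only among Luenberger observers.

The ideas involved have well-known sources. That correlations with the past obey
the equation of the mean values, because the noise is uncorrelated with the past,
is the regression argument of Lax \cite{L63,L68}; see also \cite{GZ}. We prove
the instance which we need instead of quoting a regression theorem. The closest
works on the present class of systems are \cite[Sections~III, IV]{VP23} and
\cite[Section~III]{VPS}. Alongside the time-ordered exponentials, they represent
the system variables by a stochastic convolution, and use it for second moments
involving the initial variables. Our proof of the recurrence covers all orders
and does not need that representation either. The adjoint equation in the
filtering part comes from Kalman-Bucy duality \cite{KB}, \cite[Section~7.6]{A},
which is applied to classical finite Markov chains in \cite{KMM}. None of these
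principles is claimed as new. The contribution is a complete derivation of the
two theorems from one elementary lemma, and we know of no shorter one.

The remaining sections are arranged as follows. Section~\ref{sec:sys} describes
the model and computes its coefficients. Section~\ref{sec:vac} proves the
orthogonality lemma. Section~\ref{sec:mom} derives the moment recurrence.
Section~\ref{sec:filt} treats the observer. Section~\ref{sec:ex} gives a qubit
example, and Section~\ref{sec:conc} concludes.

\section{System variables and their quasilinear dynamics}\label{sec:sys}

Let $X:=(X_k)_{1\le k\le n}$ be a column of self-adjoint operators, acting
initially on a separable Hilbert space $\fH_0$, such that
\begin{equation}\label{alg}
  XX^\rT=\alpha+\beta\cdot X,
  \qquad
  \beta\cdot X:=\sum_{\ell=1}^n\beta_\ell X_\ell .
\end{equation}
Here, $\alpha\in\mR^{n\times n}$ is symmetric, the matrices
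$\beta_\ell:=(\beta_{jk\ell})_{1\le j,k\le n}\in\mC^{n\times n}$ are Hermitian,
and scalars are identified with multiples of the identity operator. The variables
are bounded because, with $\tau_k:=\Tr\beta_k\in\mR$, the trace of \eqref{alg}
reads
$\sum_k(X_k-\frac12\tau_k)^2=\Tr\alpha+\frac14\sum_k\tau_k^2$.

We keep the notation of \cite{VP}. Thus, $\alpha_{\bullet\ell}$ is the $\ell$th
column of $\alpha$, and
$\beta_{\ell\bullet\bullet}:=(\beta_{\ell jk})_{1\le j,k\le n}$. For
$u\in\mC^n$,
\begin{equation}\label{diam}
  \beta\diamond u:=\begin{bmatrix}\beta_1u&\ldots&\beta_nu\end{bmatrix},
  \qquad\text{so that}\qquad
  (\beta\cdot X)u=(\beta\diamond u)X .
\end{equation}
The same notation applies to the array $\Theta:=(\theta_{jk\ell}):=\Im\beta$,
whose sections $\Theta_\ell$ are antisymmetric. For operators,
$\Im\zeta:=\frac1{2i}(\zeta-\zeta^\dagger)$, taken entrywise.

The input field is a quantum Wiener process $W$ with an even number $m$ of
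self-adjoint components on a symmetric Fock space $\fF$. Its Ito matrix is
\[
  \Omega:=(\omega_{jk})_{1\le j,k\le m}:=I_m+iJ,
  \qquad
  J:=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix}.
\]
At each time $t\ge0$, the space $\fH:=\fH_0\otimes\fF$ factorises as
$\fH_t\otimes\fF^t$, where $\fH_t$ carries the system and the field up to time
$t$, and $\fF^t$ carries the later field. An operator is \emph{adapted at} $t$ if
it acts on the factor $\fH_t$ only. The Hamiltonian and the coupling operators
are
\begin{equation}\label{HL}
  H=E^\rT X,\qquad L=MX+N,
  \qquad E\in\mR^n,\quad M\in\mR^{m\times n},\quad N\in\mR^m .
\end{equation}
The model is the standard one for bounded $H$, $L$; see \cite{HP,P}. The
variables evolve as $X(t)=U(t)^\dagger X(0)U(t)$, with a strongly continuous
adapted unitary process $U$. Together with the output field $Y$, they satisfy
\begin{align}
\label{model}
  \rd X&=\cG(X)\rd t-i[X,L^\rT]\rd W,
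  \qquad \rd Y=2JL\,\rd t+\rd W,\\
\label{gen}
  \cG(X)&:=i[H,X]+\frac12\sum_{j,k=1}^m\omega_{jk}[L_j,X]L_k
                 +\frac12\sum_{j,k=1}^m\omega_{jk}L_j[X,L_k],
\end{align}
where $[X,L^\rT]:=([X_j,L_k])_{j,k}$. In particular, $X(t)$ is bounded, adapted
and strongly continuous, and it satisfies \eqref{alg} at every time. These
equations are also the starting point of \cite{VP}. We first rederive their
coefficients, which are given in \cite[Theorem~3.1]{VP}; cf.\ \cite{EMPUJ}.

\begin{theorem}\label{th:coef}
Under \eqref{alg}, \eqref{HL}, the first QSDE in \eqref{model} is
\begin{equation}\label{dX}
  \rd X=(AX+b)\rd t+B(X)\rd W,
  \qquad B(X):=2(\Theta\cdot X)M^\rT,
\end{equation}
with the real coefficients
\begin{align}
\label{A}
  A&:=2\Theta\diamond(E+M^\rT JN)
  +2\sum_{\ell=1}^n\Theta_\ell M^\rT
  (M\Theta_{\ell\bullet\bullet}+JM\Re\beta_{\ell\bullet\bullet}),\\
\label{b}
  b&:=2\sum_{\ell=1}^n\Theta_\ell M^\rT JM\alpha_{\bullet\ell}.
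\end{align}
\end{theorem}

\begin{proof}
By \eqref{alg}, $[X,X^\rT]=2i\Theta\cdot X$. Hence, $i[H,X]=2(\Theta\cdot X)E$
and $-i[X,L^\rT]=B(X)$. The first sum in \eqref{gen} equals
$-[X,L^\rT]\Omega L=-iB(X)\Omega L$, and the second is its entrywise adjoint,
since $\Omega$ is Hermitian. Therefore,
\[
  \cG(X)=2(\Theta\cdot X)E+\Im(B(X)\Omega L)
  =2\sum_{\ell=1}^n\Theta_\ell\big(EX_\ell+M^\rT\Im(\Omega X_\ell L)\big).
\]
By \eqref{alg} again,
$X_\ell L=M\alpha_{\bullet\ell}+M\beta_{\ell\bullet\bullet}X+NX_\ell$, so that
\[
  \Im(\Omega X_\ell L)=JM\alpha_{\bullet\ell}
  +(M\Theta_{\ell\bullet\bullet}+JM\Re\beta_{\ell\bullet\bullet})X+JNX_\ell .
\]
Substituting this and using \eqref{diam} for $\Theta$ gives $\cG(X)=AX+b$.
\end{proof}

\section{Quantum Ito integrals in the vacuum state}\label{sec:vac}

From now on, the system-field state is the product of an arbitrary system state
and the field vacuum. We may take the system state to be pure. Indeed, it can be
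purified by adjoining to $\fH_0$ a tensor factor on which all the operators act
trivially, which changes neither the equations nor the expectations. Thus,
\[
  \bE\zeta=\langle\psi,\zeta\psi\rangle,
  \qquad \psi:=\psi_0\otimes\upsilon,
\]
where $\psi_0\in\fH_0$ is a unit vector, $\upsilon$ is the vacuum vector, and the
inner product is linear in its second argument. For symmetric operators defined
at $\psi$, second moments are understood, as usual, as
$\bE(\zeta\eta)=\langle\zeta\psi,\eta\psi\rangle$. \emph{Every stochastic
equation below is used only in integral form and only on the vector $\psi$.}

We recall the definitions involved \cite{HP,P}. The vacuum factorises at each
time $t$, so that $\psi=\psi_t\otimes\upsilon^t$, where $\psi_t\in\fH_t$ and
$\upsilon^t$ is the vacuum vector of $\fF^t$. For $t'>t$, the increment
$\Delta:=W(t')-W(t)$ acts on $\fF^t$ only, is adapted at $t'$, and satisfies
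\begin{equation}\label{incr}
  \langle\upsilon^t,\Delta_k\upsilon^t\rangle=0,
  \qquad
  \langle\Delta_j\upsilon^t,\Delta_k\upsilon^t\rangle=(t'-t)\omega_{jk}.
\end{equation}
Let $g=[g_1\ \ldots\ g_m]$ be a row of adapted, piecewise strongly continuous
processes of bounded self-adjoint operators. Then $(\int_s^tg\,\rd W)\psi$ is the
norm limit of the sums $\sum_jg(s_j)(W(s_{j+1})-W(s_j))\psi$ over partitions of
$[s,t]$ whose mesh tends to zero.

We represent the past by the closed subspaces
\[
  \fK_t:=\fH_t\otimes\upsilon^t\subset\fH .
\]
They increase with $t$ and contain $\psi$. Moreover, $\eta\psi\in\fK_t$ for every
bounded $\eta$ adapted at $t$. The following is the vacuum case of the basic
formulas of \cite{HP}, with a direct proof.

\begin{lemma}\label{lem}
For $g$ as above and $0\le s\le t$,
\begin{gather}
\label{orth}
  \Big(\int_s^tg\,\rd W\Big)\psi\ \perp\ \fK_s,\\
\label{iso}
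  \Big\|\Big(\int_s^tg\,\rd W\Big)\psi\Big\|^2
  =\int_s^t\bE(g\Omega g^\rT)\,\rd\tau .
\end{gather}
\end{lemma}

\begin{proof}
A subinterval $[\tau,\tau']$ of a partition contributes the vector
$\sum_k(g_k(\tau)\psi_\tau)\otimes(\Delta_k\upsilon^\tau)$, where
$\Delta=W(\tau')-W(\tau)$. By the first equality in \eqref{incr}, this vector is
orthogonal to $\fK_\tau\supset\fK_s$. Summing and passing to the limit gives
\eqref{orth}. The vector also lies in $\fK_{\tau'}$, so that different
subintervals contribute orthogonal vectors. By the second equality in
\eqref{incr}, its squared norm is $(\tau'-\tau)\bE(g(\tau)\Omega g(\tau)^\rT)$,
which gives \eqref{iso}.
\end{proof}

\section{Multi-point moment dynamics}\label{sec:mom}

Let $\mu:=\bE X$ and $\Psi(t):=\int_0^t\re^{sA}\rd s$. Consider the moments
\begin{equation}\label{Mq}
  M_q(t_1,\ldots,t_q;u_1,\ldots,u_q)
  :=\bE\big((u_q^\rT X(t_q))\cdots(u_1^\rT X(t_1))\big),
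\end{equation}
with $M_0:=1$ and $M_1(t_1;u_1)=u_1^\rT\mu(t_1)$. We allow $u_k\in\mC^n$, because
the recurrence produces complex vectors even from real ones. The next theorem is
\cite[Theorem~4.2]{VP}. Its proof needs only the first half of Lemma~\ref{lem}.

\begin{theorem}\label{th:mom}
Let the system of Theorem~\ref{th:coef} start in the product of an arbitrary
system state and the field vacuum. Then $\mu(t)=\re^{tA}\mu(0)+\Psi(t)b$.
Furthermore, for all $q\ge2$, $0\le t_1\le\ldots\le t_q$ and
$u_1,\ldots,u_q\in\mC^n$,
\begin{align}
\nonumber
  M_q(t_1,\ldots,t_q;u_1,\ldots,u_q)
  ={}&M_{q-1}(t_1,\ldots,t_{q-1};u_1,\ldots,u_{q-2},u)\\
\label{rec}
  &+wM_{q-2}(t_1,\ldots,t_{q-2};u_1,\ldots,u_{q-2}),
\end{align}
where, with $h:=t_q-t_{q-1}$,
\begin{equation}\label{uw}
  u:=\big((\beta\diamond u_{q-1})^\rT\re^{hA^\rT}
      +u_{q-1}b^\rT\Psi(h)^\rT\big)u_q,
  \qquad
  w:=u_q^\rT\re^{hA}\alpha u_{q-1}.
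\end{equation}
\end{theorem}

\begin{proof}
Let $\eta$ be bounded and adapted at $s$, and put
$\varphi(t):=\bE(X(t)\eta)=(\langle X_k(t)\psi,\eta\psi\rangle)_{1\le k\le n}$.
Integrate \eqref{dX} over $[s,t]$, apply it to $\psi$, and take the inner product
with $\eta\psi\in\fK_s$. The noise term vanishes by \eqref{orth}. Since $A$, $b$
are real, this leaves the integral form of $\dot\varphi=A\varphi+b\,\bE\eta$,
whence
\begin{equation}\label{reg}
  \varphi(t)=\re^{(t-s)A}\varphi(s)+\Psi(t-s)b\,\bE\eta,\qquad t\ge s.
\end{equation}
The case $s=0$, $\eta=1$ is the formula for $\mu$. Now take $s:=t_{q-1}$, and let
$\eta$ be the product in \eqref{Mq} without its leftmost factor. Then \eqref{reg}
gives
\[
  M_q=u_q^\rT\varphi(t_q)=\bE\big((y^\rT X(s)+c)\eta\big),
  \qquad y:=\re^{hA^\rT}u_q,\quad c:=u_q^\rT\Psi(h)b .
\]
The leftmost factor of $\eta$ is $X(s)^\rT u_{q-1}$. By \eqref{alg}, \eqref{diam}
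at time $s$,
\[
  (y^\rT X+c)X^\rT u_{q-1}
  =y^\rT\alpha u_{q-1}+\big(y^\rT(\beta\diamond u_{q-1})+cu_{q-1}^\rT\big)X
  =w+u^\rT X .
\]
Multiplying on the right by the other $q-2$ factors and averaging establishes
\eqref{rec}.
\end{proof}

\section{Linear observers and their mean square optimality}\label{sec:filt}

Let $Z:=DY$, where $D\in\mR^{r\times m}$ satisfies $F:=DD^\rT\succ0$ and
$DJD^\rT=0$. The latter condition makes $Z$ a classical measurement signal and
plays no other role. By \eqref{HL}, \eqref{model},
\begin{equation}\label{dZ}
  \rd Z=(CX+d)\rd t+D\rd W,\qquad C:=2DJM,\quad d:=2DJN .
\end{equation}
The Luenberger observer with a continuous deterministic gain
$K(t)\in\mR^{n\times r}$ is
\begin{equation}\label{obs}
  \rd\xi=(A\xi+b)\rd t+K(\rd Z-(C\xi+d)\rd t),\qquad \xi(0)=\mu(0).
\end{equation}
Its error is $e:=X-\xi$, and $P:=\Re\bE(ee^\rT)$ is the real symmetric matrix for
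which $y^\rT Py=\|y^\rT e\psi\|^2$ for all $y\in\mR^n$.

We need two small preparations. The first is to evaluate the integrand in
\eqref{iso}. Since $\Theta_k^\rT=-\Theta_k$, the Hermitian matrix
$\bE(B(X)\Omega B(X)^\rT)$ equals
$-4\sum_{j,k}\bE(X_jX_k)\Theta_jM^\rT\Omega M\Theta_k$. By \eqref{alg}, its real
part is
\begin{equation}\label{Sigma}
  \Sigma(\mu):=-4\sum_{j,k=1}^n\Theta_jM^\rT
  \Big(\alpha_{jk}I_m+\sum_{\ell=1}^n\mu_\ell
  (\Re\beta_{jk\ell}\,I_m-\theta_{jk\ell}J)\Big)M\Theta_k .
\end{equation}
Let $g:=y^\rT B(X)-v^\rT D$, with $y\in\mR^n$, $v\in\mR^r$. The number
$\bE(g\Omega g^\rT)$ is nonnegative by the proof of Lemma~\ref{lem}, so it equals
its real part. As $\bE B(X)=B(\mu)$ is real and $\Re\Omega=I_m$,
\begin{equation}\label{Q}
  \bE(g\Omega g^\rT)
  =y^\rT\Sigma(\mu)y-2y^\rT B(\mu)D^\rT v+v^\rT Fv=:Q(y,v).
\end{equation}
Taking $v=0$ shows that the symmetric matrix $\Sigma(\mu)$ is positive
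semi-definite.

The second is that, for $\zeta=X$ or $\zeta=e$ and a deterministic continuously
differentiable function $y$, the ordinary product rule holds on $\psi$:
\begin{equation}\label{parts}
  \rd(y^\rT\zeta)=\dot y^\rT\zeta\,\rd t+y^\rT\rd\zeta .
\end{equation}
Indeed, over a partition, the increments of $y^\rT\zeta$ are
$(y_{j+1}-y_j)^\rT\zeta_{j+1}+y_j^\rT(\zeta_{j+1}-\zeta_j)$. The sums of these two
terms converge to the respective integrals, by the continuity of $\zeta\psi$ and
by \eqref{iso}. We can now prove \cite[Theorem~5.1]{VP}.

\begin{theorem}\label{th:lyap}
Under the assumptions of Theorem~\ref{th:mom}, the observer \eqref{dZ},
\eqref{obs} is unbiased, and
\begin{equation}\label{lyap}
  \dot P=(A-KC)P+P(A-KC)^\rT+\Sigma(\mu)
  -KDB(\mu)^\rT-B(\mu)D^\rT K^\rT+KFK^\rT,
\end{equation}
with $P(0)=\alpha+\Re\beta\cdot\mu(0)-\mu(0)\mu(0)^\rT$.
\end{theorem}

\begin{proof}
The value of $P(0)$ follows by averaging \eqref{alg}. Subtracting \eqref{obs}
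from \eqref{dX} gives $\rd e=(A-KC)e\,\rd t+(B(X)-KD)\rd W$. Let $y$ be any real
solution of $\dot y=-(A-KC)^\rT y$. By \eqref{parts},
\[
  y(T)^\rT e(T)=y(0)^\rT e(0)+\int_0^Ty^\rT(B(X)-KD)\rd W,
\]
where $y(T)$ can be any vector of $\mR^n$. On $\psi$, the first term on the right
lies in $\fK_0$, and the second is orthogonal to $\fK_0$. The inner product with
$\psi$ thus gives $\bE e(T)=0$. The Pythagorean theorem, with \eqref{iso} and
\eqref{Q}, gives
\begin{equation}\label{pyth}
  y(T)^\rT P(T)y(T)=y(0)^\rT P(0)y(0)+\int_0^TQ(y,K^\rT y)\rd t .
\end{equation}
The fundamental matrix of the ODE for $y$ is invertible and continuously
differentiable, so $P$ is continuously differentiable. The derivative of
\eqref{pyth} is
\[
  y^\rT\big(\dot P-(A-KC)P-P(A-KC)^\rT\big)y=Q(y,K^\rT y).
\]
A symmetric matrix is determined by its quadratic form, which establishes
\eqref{lyap}.
\end{proof}

The optimal gain is selected in \cite{VP} by appealing to monotonicity. The
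identity \eqref{pyth} proves its optimality directly, and the argument extends to
a larger class of estimators.

\begin{theorem}\label{th:opt}
Under the assumptions of Theorem~\ref{th:lyap}, the Riccati equation
\begin{equation}\label{ric}
  \dot P_*=AP_*+P_*A^\rT+\Sigma(\mu)-K_*FK_*^\rT,
  \qquad
  K_*:=(P_*C^\rT+B(\mu)D^\rT)F^{-1},
\end{equation}
with $P_*(0)=P(0)$, has a solution for all $t\ge0$. For every $T>0$ and every
continuous gain $K$, we have $P(T)\succcurlyeq P_*(T)$, with equality if and only
if $K=K_*$ on $[0,T]$. Moreover, for all $a\in\mR^n$, $c\in\mR$ and continuous
deterministic $v:[0,T]\to\mR^r$,
\begin{equation}\label{all}
  \bE\Big(\Big(a^\rT X(T)-c-\int_0^Tv^\rT\rd Z\Big)^2\Big)\ge a^\rT P_*(T)a .
\end{equation}
\end{theorem}

\begin{proof}
Let $T$ lie in the maximal interval of existence of the symmetric solution $P_*$.
Given $a$ and $v$, let $y$ solve
\begin{equation}\label{dual}
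  \dot y=C^\rT v-A^\rT y,\qquad y(T)=a .
\end{equation}
Then
$\frac{\rd}{\rd t}(y^\rT P_*y)
=y^\rT(\Sigma(\mu)-K_*FK_*^\rT)y+2y^\rT P_*C^\rT v$.
Subtracting this from \eqref{Q} and integrating gives
\begin{equation}\label{square}
  y(0)^\rT P(0)y(0)+\int_0^TQ(y,v)\rd t
  =a^\rT P_*(T)a+\int_0^T|F^{1/2}(v-K_*^\rT y)|^2\rd t .
\end{equation}
The function $y$ in \eqref{pyth}, with $y(T)=a$, solves \eqref{dual} for
$v=K^\rT y$. Therefore,
\[
  a^\rT(P(T)-P_*(T))a=\int_0^T|F^{1/2}(K-K_*)^\rT y|^2\rd t .
\]
As $y(t)$ ranges over $\mR^n$ together with $a$, this proves the matrix
inequality and its equality case. The gains $K_*$ and $0$ show that
$0\preccurlyeq P_*\preccurlyeq P|_{K=0}$, so $P_*$ cannot escape in finite time.

Finally, for arbitrary $v$, the relations \eqref{dX}, \eqref{dZ}, \eqref{parts},
\eqref{dual} give
\[
  a^\rT X(T)-c-\int_0^Tv^\rT\rd Z
  =c_0+y(0)^\rT e(0)+\int_0^T(y^\rT B(X)-v^\rT D)\rd W,
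\]
where $c_0:=y(0)^\rT\mu(0)-c+\int_0^T(y^\rT b-v^\rT d)\rd t$. On $\psi$, the three
terms on the right are mutually orthogonal, by \eqref{orth} and $\bE e(0)=0$. The
mean square error is thus $c_0^2$ plus the left-hand side of \eqref{square},
which establishes \eqref{all}.
\end{proof}

\section{Example: moments of a damped qubit}\label{sec:ex}

Let $X(0)$ consist of the three Pauli matrices, so that $\alpha=I_3$ and
$\beta_{jk\ell}=i\epsilon_{jk\ell}$, with $\epsilon$ the Levi-Civita symbol. In
the notation of the proof of Theorem~\ref{th:mom}, the coefficients \eqref{uw}
become
\[
  u=i\,y\times u_{q-1}+cu_{q-1},\qquad w=y^\rT u_{q-1}.
\]
Take $m=2$, $E=0$, $N=0$ and $M=[I_2\ \ 0]$. Then \eqref{A}, \eqref{b} give
$A=-\operatorname{diag}(2,2,4)$ and $b=(0,0,4)^\rT$. If every $u_k$ equals
$(1,0,0)^\rT$, then $u=0$ and $w=\re^{-2h}$. Hence, for any initial system state
and $0\le t_1\le\ldots\le t_{2p}$,
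\[
  \bE(X_1(t_{2p})\cdots X_1(t_1))
  =\exp\Big(-2\sum_{k=1}^p(t_{2k}-t_{2k-1})\Big).
\]
For $q=2$, $u_1=(1,0,0)^\rT$ and $u_2=(0,1,0)^\rT$, the vector $u$ is imaginary,
and $\bE(X_2(t)X_1(s))=-i\re^{-2(t-s)}\mu_3(s)$ for $t\ge s$. At $t=s$, this
agrees with the Pauli relation $X_2X_1=-iX_3$.

\section{Conclusion}\label{sec:conc}

For quasilinear quantum systems with vacuum inputs, the moment recurrence and the
observer equations of \cite{VP} follow from the action of the QSDE on one vector.
An inner product with a vector from the past gives the time-ordered moments of
every order, without a formula for the solution. A squared norm gives the error
covariance of a Luenberger observer. Completing a square in that norm gives the
finite-horizon optimality of the Kalman-like filter among affine causal
estimators with continuous deterministic kernels.

\end{document}
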